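# Phase transitions and unbounded memory in hidden Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer of a hidden Markov model (HMM) who must choose among finitely many actions can show phase transitions as the model is varied. We determine where they occur, for all finite HMMs with positive transition and observation probabilities and for actions that leave the hidden dynamics unchanged. The optimal mean payoff is infinitely differentiable near a given model if and only if one rule, reading a finite window of observations, is optimal throughout a neighbourhood. The payoff is then a rational function. For smoothing, this holds with fixed payoffs; for filtering, the payoffs are counted among the parameters. The transitions can fill open regions of parameter space. First-order transitions are impossible when the transition matrix is invertible and the states have distinct observation statistics. Finally, for the symmetric two-state HMM and for a two-state Maxwell demon with feedback, we show that the "discord" order parameter is continuous at all error rates between 0 and 1/2, contrary to numerical reports, and we find its exact onset exponent.

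## 1. Introduction

The engine that Szilárd described in 1929 runs on a single bit of memory, because its measurements are perfect [1]. A demon whose measurements are sometimes wrong has a harder job. Old observations now carry information about the present state, and they may even justify overruling the newest one.

Bauer *et al.* found that such overruling sets in at a sharp noise threshold [2]. Bechhoefer traced the effect to state estimation by exhibiting it in a hidden Markov model (HMM) with no thermodynamics at all [3]. His simulations also showed further transitions beyond the first, some apparently discontinuous. Lathouwers and Bechhoefer saw similar behaviour in larger models [4], and a related boundary appears in quantum work extraction [5]. Two questions were left open in [3, 4]. Which settings give phase transitions, and which give smooth crossovers? And why do some transitions look continuous while others look like jumps?

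Several neighbouring facts are known. Information theorists have determined when the current observation alone gives the best estimate, which locates the first transition [6, 7]. The most likely *path* has first-order transitions, but that is a zero-temperature problem [8]. The entropy rate of an HMM with positive probabilities is analytic [9]. In control theory, a policy reduces to a finite description when the beliefs stay away from its decision boundaries [10]. To our knowledge, there has been no general result about smoothness in the remaining case, where the beliefs do reach a boundary. One might expect that averaging over infinitely many histories then washes out the individual thresholds.

The goal of this paper is to show that it does not. We consider finite HMMs with positive probabilities, and finitely many actions that do not affect the hidden state. Theorem 1 says that the optimal performance is smooth exactly where one finite-window rule is locally optimal. For the smoother, only the HMM is varied. For the filter, the payoffs are varied too, much as one includes an external field in the phase diagram of a magnet. The proof uses a deformation that changes how often each history occurs but preserves the decision made for it.

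We then take up the second question. Theorem 2 excludes jumps under two nondegeneracy conditions. Theorems 3 and 4 treat the two-state models of [3], where the apparent jump at onset is a power law with a very small exponent.

## 2. Hidden Markov models and decisions

We follow the notation of [3]. There are $n\ge2$ hidden states and $m\ge2$ symbols, with

$$A_{ij}=P(x_{k+1}=i\,|\,x_k=j),\qquad B_{yi}=P(y_k=y\,|\,x_k=i).$$

*All entries of $\mathbf A$ and $\mathbf B$ are assumed positive*, and the chain is in its steady state $\mathbf p$. Let $\mathbf D_y=\mathrm{diag}(B_{y1},\dots,B_{yn})$ and $\mathbf M_y=\mathbf D_y\mathbf A$. For a word $w=(y_j,\dots,y_l)$, put $\mathbf M_w=\mathbf M_{y_l}\cdots\mathbf M_{y_j}$. Then $P(w)=\mathbf 1^T\mathbf M_w\mathbf p$, where $\mathbf 1$ is the vector of ones.

Below, $c$ and $C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

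### 2.1. Filtering and smoothing

A *record* $\mathbf y$ is everything the observer sees. It is $(y_k)_{k\le0}$ for the filter and $(y_k)_{k\in\mathbb Z}$ for the smoother. Records form a compact space in the product topology. The *window of radius $N$* is the part of the record with $|k|\le N$.

Given a window, the posterior probability that $x_0=i$ is proportional to

$$(\mathbf M_{y_0}\cdots\mathbf M_{y_{-N}}\mathbf p)_i\;(\mathbf 1^T\mathbf M_{y_N}\cdots\mathbf M_{y_1})_i , \tag{1}$$

where the second factor is absent for the filter. We need the following standard fact [9].

**Lemma 1.** *For every record, the posterior converges as $N\to\infty$ to a positive vector $\boldsymbol\pi(\mathbf y)$ that is real analytic in $(\mathbf A,\mathbf B)$. On compact parameter sets, the posterior and its first parameter derivatives converge at a rate $C\kappa^N$, with $\kappa<1$, uniformly in the record.*

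*Proof.* Represent a positive vector by its logarithm $\xi$, modulo constant vectors, with norm $\max_{i,j}|\xi_i-\xi_j|$. A positive matrix acts by $\xi_i\mapsto\ln\sum_jM_{ij}e^{\xi_j}$. This map sends all real $\xi$ into a fixed closed ball, which we enlarge to contain the starting vectors. Its Jacobian has positive entries and unit row sums. It therefore has norm less than 1, also on complex vectors.

By compactness, the maps for $\mathbf M_y$ and $\mathbf M_y^T$ remain uniform contractions of a thin complex neighbourhood of the ball into itself when the parameters are slightly complex. The iterates thus converge uniformly and geometrically to a holomorphic limit. Cauchy's estimate handles the derivatives. ∎

In particular, $\boldsymbol\pi$ is jointly continuous in the record and the parameters.

### 2.2. Actions and payoffs

The observer chooses one of finitely many actions $u$ and receives $R_{ui}$ if $x_0=i$. For example, $R_{ui}$ might be the mean work that protocol $u$ extracts from a cell of a correlated tape. The choice $\mathbf R=\mathbf I$ gives the state estimate of [3], which selects the most probable state. The action does not affect later states.

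Writing $\theta$ for the parameters, we define

$$g_u(\theta,\mathbf y)=\sum_iR_{ui}\,\pi_i(\mathbf y),\qquad V(\theta)=\Big\langle\max_u g_u(\theta,\mathbf y)\Big\rangle . \tag{2}$$

For $\mathbf R=\mathbf I$, the quantity $1-V$ is the smallest achievable error probability. We treat two cases:

- **Case F** is the filter, with $\theta=(\mathbf A,\mathbf B,\mathbf R)$.
- **Case S** is the smoother, with $\theta=(\mathbf A,\mathbf B)$ and with $\mathbf R$ any fixed matrix with distinct rows.

In each case, the parameter space $\Theta$ is an open convex subset of an affine space. For every record,

$$g_u(\cdot,\mathbf y)-g_{u'}(\cdot,\mathbf y)\ \text{ vanishes only on a null subset of }\Theta\qquad(u\ne u'). \tag{3}$$

By analyticity, it is enough to check that the difference is not identically zero. In case F, this is clear. In case S, take $B_{yi}=1/m$. Then $\boldsymbol\pi=\mathbf p$, which can be any positive probability vector.

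A *finite-window rule* $\sigma$ chooses the action from a window of fixed radius. Its mean payoff $V_\sigma(\theta)$ is a rational function, because $\mathbf p$ is rational in $\mathbf A$. The rule is *optimal* at $\theta$ if it maximizes $g_u(\theta,\mathbf y)$ for every record.

### 2.3. The main result

**Theorem 1.** *In case F or case S, the following are equivalent for each $\theta_0\in\Theta$.*

*(a) $V$ is infinitely differentiable in a neighbourhood of $\theta_0$.*

*(b) $V$ is a rational function in a neighbourhood of $\theta_0$.*

*(c) One finite-window rule is optimal throughout a neighbourhood of $\theta_0$.*

*In case F, they are also equivalent to:*

*(d) At $\theta_0$, every record has a unique best action.*

We call $\theta_0$ *critical* if these conditions fail. The substance of the theorem is that (a) implies (c). Each infinite record has probability zero, so a change in its best action need not produce a kink in $V$. Uncountably many records may change action nearby, and we must show that their effects cannot combine into a smooth function.

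## 3. Tilting the observations

### 3.1. A deformation that preserves decisions

Call every symbol other than $1$ a *defect*, and let $\#w$ be the number of defects in the word $w$. We give each defect a fugacity $z$ and restore normalization by a Doob transform, as in the theory of driven processes [11].

Set $z_1=1$ and $z_y=z$ for $y\ge2$. For $z\ge0$, the matrix $\mathbf M(z)=\sum_yz_y\mathbf M_y$ is positive. Let $\Lambda$ be its Perron eigenvalue, with left and right eigenvectors $\mathbf h$ and $\mathbf v$ normalized by $\mathbf 1\cdot\mathbf v=\mathbf h\cdot\mathbf v=1$. With $\mathbf H=\mathrm{diag}(\mathbf h)$, define for $z>0$

$$\mathbf A^z=\Lambda^{-1}\mathbf H\,\mathbf M(z)\,\mathbf H^{-1},\qquad B^z_{yi}=\frac{z_yB_{yi}}{\sum_{y'}z_{y'}B_{y'i}} . \tag{4}$$

Both matrices are positive and stochastic, so they define an HMM of the same size. Its steady state is $\mathbf H\mathbf v$. Since diagonal matrices commute,

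$$\mathbf M^z_y=\Lambda^{-1}z_y\,\mathbf H\mathbf M_y\mathbf H^{-1}. \tag{5}$$

Now insert (5) into (1) and let $N\to\infty$. Up to normalization, the first factor is multiplied by $h_i$ and the second by $1/h_i$. Thus the smoother posterior *does not change at all*. The filter posterior becomes $\mathbf H\boldsymbol\pi/(\mathbf h\cdot\boldsymbol\pi)$.

Accordingly, we define

$$T_z\theta=(\mathbf A^z,\mathbf B^z)\quad\text{(case S)},\qquad T_z\theta=(\mathbf A^z,\mathbf B^z,\mathbf R\mathbf H^{-1})\quad\text{(case F)}.$$

This map is analytic in $(z,\theta)$, and $T_1$ is the identity. In case S, it leaves each $g_u$ unchanged. In case F, it divides all the $g_u$ by the same positive number $\mathbf h\cdot\boldsymbol\pi$. In both cases, it preserves the best actions for every record.

Let $P_z$ be the law of the record in the tilted model. Put $Q_z=P_z$ in case S and $dQ_z=dP_z/(\mathbf h\cdot\boldsymbol\pi)$ in case F. The last factor is the conditional mean of $1/h_{x_0}$ in the tilted model. Hence, for a window $w$ of length $|w|$,

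$$Q_z(w)=\Lambda^{-|w|}z^{\#w}\,\mathbf e^T\mathbf M_w\mathbf v , \tag{6}$$

with $\mathbf e=\mathbf h$ in case S and $\mathbf e=\mathbf 1$ in case F.

The *regret* of a finite-window rule $\sigma$ is $\psi=\max_ug_u-g_{\sigma(\mathbf y)}\ge0$. We have shown that

$$\boxed{\;V(T_z\theta)-V_\sigma(T_z\theta)=\int\psi(\theta,\mathbf y)\,dQ_z(\mathbf y).\;} \tag{7}$$

The nonsmooth function $\psi$ does not depend on $z$.

### 3.2. Complex fugacity

By Lemma 1, on compact parameter sets the regret is bounded and satisfies

$$|\psi(\theta,\mathbf y)-\psi(\theta,\mathbf y')|\le C\kappa^N\quad\text{if }\mathbf y,\mathbf y'\text{ agree in the window of radius }N. \tag{8}$$

**Lemma 2.** *Fix $Z>0$ and a compact set of parameters. The right-hand side of (7) extends holomorphically in $z$ to an open rectangle $\mathcal O\supset[0,Z]$. The rectangle can be chosen independently of $\theta$, and the extensions are uniformly bounded.*

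*Proof.* The Perron eigenvalue is simple for all $z\in[0,Z]$, including $z=0$. Therefore $\Lambda$, $\mathbf h$, $\mathbf v$ and (6) extend to bounded holomorphic functions on a thin rectangle. Shrink it so that $\Lambda(|z|)/|\Lambda(z)|\le\kappa^{-1/4}$. Windows of radius $N$ have length $L\le2N+1$, so

$$\sum_w|Q_z(w)|\le C|\Lambda(z)|^{-L}\,\mathbf 1^T\mathbf M(|z|)^L\mathbf 1\le C\kappa^{-N/2}.$$

Let $\psi_N$ be $\psi$ evaluated after all symbols outside that window have been replaced by $1$. Write $\psi=\psi_0+\sum_{N\ge1}(\psi_N-\psi_{N-1})$. The integral of the $N$th term is a finite sum of holomorphic functions. By (8), it is bounded by $C\kappa^{N/2}$, so the series converges uniformly. ∎

We also need the fact that smallness propagates for holomorphic functions.

**Lemma 3.** *Given such a rectangle $\mathcal O$ and $\delta>0$, there is an $\alpha>0$ with the following property. If $F$ is holomorphic with $|F|\le1$ on $\mathcal O$, and $|F|\le\eta\le1$ on a compact subset of $[0,Z]$ of length at least $\delta$, then $|F|\le\eta^\alpha$ on all of $[0,Z]$.*

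*Proof.* The two-constants theorem [12] states that a holomorphic function bounded by 1 in a domain, and by $\eta$ on part of its boundary, is bounded at each point by $\eta$ raised to the harmonic measure of that part. Apply it in the upper half of $\mathcal O$, and fix a small closed disc there. Seen from this disc, the Poisson kernel is bounded below on $[0,Z]$. Thus $|F|\le\eta^{c\delta}$ on the disc. A second application, in $\mathcal O$ minus the disc, gives the claim. ∎

## 4. Phase transitions and memory

### 4.1. The limit of rare defects

As $z\to0$, the records with few defects dominate, and a change in one decision becomes visible. Lemmas 2 and 3 carry this information back to $z$ of order one. This use of the two-constants theorem is borrowed from the theory of separately analytic functions [13].

**Proposition.** *Let $\theta(s)$ be a real-analytic path in $\Theta$, with $s$ in an open interval $I$. Assume that no record with finitely many defects has $g_u\equiv g_{u'}$ along the path for some $u\ne u'$. Suppose that, for some such record, no single action is best for all $s\in I$. Then, for almost every $z>0$, the function $s\mapsto V(T_z\theta(s))$ is not $C^\infty$ on $I$.*

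*Proof.* Let that record have $K$ defects. The set $\Omega_K$ of all records with at most $K$ defects is countable and compact.

*Step 1: an isolated switch.* Let $\mathcal T$ be the set of $s$ at which $g_u=g_{u'}$ for some $u\ne u'$ and some record in $\Omega_K$. By analyticity, each record contributes a discrete set, so $\mathcal T$ is countable. By compactness of $\Omega_K$, it is closed in $I$.

Say that a record in $\Omega_K$ *switches* at $s$ if its best actions just to the left and just to the right of $s$ differ. The switching points form a nonempty subset of $\mathcal T$. Their closure in $I$ is countable, so by Baire's theorem it has an isolated point. That point is itself a switching point. Shift it to $s=0$. Then some $\mathbf y^*\in\Omega_K$ switches at $0$, and no record in $\Omega_K$ switches in some interval $(-s_1,0)$.

Pick a point of $(-s_1,0)$ outside $\mathcal T$. There the best action is unique, and hence locally constant, on $\Omega_K$. By compactness, it agrees on $\Omega_K$ with a finite-window rule $\sigma$. The regret of this rule satisfies

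$$\psi(s,\mathbf y)=0\quad(-s_1<s\le0,\ \mathbf y\in\Omega_K),\qquad\psi(\epsilon,\mathbf y^*)\ge c\,\epsilon^d \tag{9}$$

for some integer $d\ge1$ and all small $\epsilon>0$. The second statement holds because a nonzero analytic function vanishes only to finite order. Let $\rho(s,z)$ be the mean regret (7) at $\theta(s)$. From now on, $s$ stays in a compact neighbourhood of $0$.

*Step 2: the regret at small fugacity.* In the tilted model, the observations are independent given the hidden path. For $z\le1$, equation (4) gives each defect symbol a conditional probability $\asymp z$. Also, $Q_z\asymp P_z$.

Suppose that the $(K+1)$th defect of a record, counted outwards from time 0, lies at distance $N$. The record then agrees with a member of $\Omega_K$ at all times $|k|<N$. For $-s_1<s\le0$, its regret is at most $C\kappa^N$, by (8) and (9). A union bound over the positions of the defects gives

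$$0\le\rho(s,z)\le C\sum_{N\ge0}\kappa^N(2N+1)^{K+1}z^{K+1}\le Cz^{K+1}\qquad(-s_1<s\le0). \tag{10}$$

On the other side of the switch, take $s=\epsilon$, $z=\epsilon^{d+1}$ and $N=\lfloor1/z\rfloor$. The records that agree with $\mathbf y^*$ in the window of radius $N$ have weight at least $cz^K(1-Cz)^{2N+1}\ge cz^K$. Their regret is at least $c\epsilon^d-C\kappa^N$. Thus, for small $\epsilon$,

$$\rho(\epsilon,z)\ge c\,z^K\epsilon^d\qquad(z=\epsilon^{d+1}). \tag{11}$$

*Step 3: a finite difference.* For an integer $r\ge1$, form the $r$th backward difference

$$F_\epsilon(z)=\sum_{j=0}^r(-1)^j\binom rj\,\rho\big((1-j)\epsilon,\,z\big).$$

The term $j=0$ obeys (11), and all the others obey (10). For each fixed $r$ and small $\epsilon$,

$$F_\epsilon(\epsilon^{d+1})\ge\epsilon^{K(d+1)}\big(c\,\epsilon^d-2^rC\epsilon^{d+1}\big)\ge c\,\epsilon^{K(d+1)+d}. \tag{12}$$

The exponent does not depend on $r$.

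*Step 4: contradiction.* Suppose that $V(T_z\theta(s))$ is $C^\infty$ in $s$ for all $z$ in a set $\mathcal Z\subset(0,Z]$ of outer measure $2\delta>0$. Since $V_\sigma(T_z\theta(s))$ is analytic, $\rho(\cdot,z)$ is also $C^\infty$. Hence $F_\epsilon(z)=O(\epsilon^r)$ for each $z\in\mathcal Z$.

Fix $r$ and a small $\epsilon_r>0$. The sets

$$\{z\in[0,Z]:\ |F_\epsilon(z)|\le C\epsilon^r\text{ for all }0<\epsilon\le\epsilon_r\}$$

are compact, increase with $C$, and together cover $\mathcal Z$. One of them has length at least $\delta$. By Lemma 2, $F_\epsilon$ is holomorphic on $\mathcal O$ and bounded independently of $\epsilon$. Lemma 3 then gives

$$|F_\epsilon(z)|\le C_r\,\epsilon^{\alpha r}\qquad(0\le z\le Z),$$

with $\alpha$ independent of $r$. Choosing $\alpha r>K(d+1)+d$ and letting $\epsilon\to0$ contradicts (12). ∎

### 4.2. Proof of Theorem 1

The implications (c) ⇒ (b) ⇒ (a) are immediate.

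Assume (a). Since $T_1$ is the identity, there is an open ball $U$ around $\theta_0$ on which $V\circ T_z$ is smooth for all $z$ near 1. There are only countably many records with finitely many defects. By (3), we can choose $\theta_1\in U$ at which none of them has two equal payoffs $g_u$.

Apply the Proposition to each open chord of $U$ through $\theta_1$. It shows that, for a record with finitely many defects, the best action at $\theta_1$ remains best on the whole chord. That action is therefore best throughout $U$.

Let $Y_u$ be the set of all records for which $u$ is best throughout $U$. Each $Y_u$ is closed. Their union contains a dense set, so it contains every record. By (3), they are disjoint. Thus they form a finite partition of a compact space into open sets, and a finite window determines which one contains a given record. This proves (c).

If (d) holds, compactness gives a uniform gap between the best and second-best payoffs at $\theta_0$. Lemma 1 then gives (c). Conversely, suppose in case F that two best actions tie for some record. Adding an arbitrarily small constant to either of their rows of $\mathbf R$ makes that action the only best one, so (c) fails. ∎

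### 4.3. Three consequences

*Other kinds of memory.* Let a fixed finite-state machine read the observations and choose the actions. The machine and the hidden state together form a finite Markov chain, whose allowed transitions do not depend on $\theta$. Its long-run mean payoff is therefore rational in $\theta$. In case F, no such machine can attain $V$ throughout a neighbourhood of a critical point.

*One-parameter sweeps.* Consider any analytic path along which no record has two identically equal payoffs $g_u$. Apply the Proposition to every subinterval with rational endpoints, followed by the partition argument above. For almost every $z$, the function $s\mapsto V(T_z\theta(s))$ is then smooth near exactly those $s$ around which one finite-window rule is optimal along the path.

*Filtering with fixed payoffs.* Suppose we allow the observation to depend on the previous state as well as the present one. The parameters are then arbitrary positive matrices $\mathbf M_y$ with stochastic sum. In this larger family, (a)–(c) are equivalent for the filter with $\mathbf R=\mathbf I$ held fixed.

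To see this, for $z$ near 1 replace $\mathbf H$ in (5) by $\tilde{\mathbf H}=\mathbf I+n^{-1}\mathbf 1(\mathbf h-\mathbf 1)^T$. The new matrices are positive, and their sum is stochastic because $\mathbf 1^T\tilde{\mathbf H}=\mathbf h^T$. The record still has law $P_z$. Since $\tilde{\mathbf H}$ preserves the differences $\pi_i-\pi_j$, equation (7) holds for these $z$ with no change of payoffs. Lemma 1, property (3) and all the estimates on $Q_z$ hold as before, so the same proof applies.

## 5. Absence of first-order transitions

An order parameter such as the discord measures how often the best action departs from the current observation. We call a jump in such a frequency a first-order transition.

**Theorem 2.** *Suppose that the positive matrix $\mathbf A$ is invertible, that the columns of the positive matrix $\mathbf B$ are distinct, and that the rows of $\mathbf R$ are distinct. For both filter and smoother, ties then have probability zero. The joint distribution of $y_0$ and the best action is continuous at these parameters.*

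*Proof.* We adapt an argument of the kind introduced by Furstenberg for random matrix products [14]. Let $\nu$ be the law of the filter posterior.

First, the linear span $\mathcal L$ of the support of $\nu$ is all of $\mathbb R^n$. Indeed, $\mathcal L$ is invariant under each $\mathbf M_y$, and hence under their sum $\mathbf A$. Invertibility gives $\mathbf A\mathcal L=\mathcal L$, so $\mathbf D_y\mathcal L\subset\mathcal L$. Because the columns of $\mathbf B$ are distinct, polynomials in the $\mathbf D_y$ give all diagonal matrices. Since $\mathcal L$ contains a positive vector, $\mathcal L=\mathbb R^n$.

Next, suppose that $\nu(\mathcal H)>0$ for a linear hyperplane $\mathcal H$. By martingale convergence, there are words $w$, ending at time 0, for which $P(\boldsymbol\pi\in\mathcal H\,|\,w)$ is arbitrarily close to 1. Given $w$, we have $\boldsymbol\pi\propto\mathbf M_w\boldsymbol\pi'$, where $\boldsymbol\pi'$ is the posterior just before $w$.

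The conditional law of $\boldsymbol\pi'$ has density $\mathbf 1^T\mathbf M_w\boldsymbol\pi'/\mathbf 1^T\mathbf M_w\mathbf p$ with respect to $\nu$. This density is at least $\min_i\pi_i'\ge c$. Hence the hyperplanes $\mathbf M_w^{-1}\mathcal H$ have $\nu$-measure tending to 1. A limit point $\mathbf n$ of their unit normals satisfies $\int|\mathbf n\cdot\boldsymbol\pi|\,d\nu=0$, which contradicts $\mathcal L=\mathbb R^n$.

Thus every hyperplane is null, and filter ties have probability zero. For the smoother, condition on $x_0$ and on the future. The law of the filter posterior remains absolutely continuous with respect to $\nu$, and by (1) a tie again confines it to a hyperplane.

Finally, consider the event that $y_0=y$ and that $u$ is strictly best. It is an open set of records. We can approximate it from inside by events that depend on a finite window, and on each of these $u$ remains strictly best for nearby parameters. Its probability is therefore lower semicontinuous. These finitely many probabilities sum to 1 at the given parameters and to at most 1 nearby, so each is continuous there. ∎

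## 6. Two-state systems

### 6.1. State estimation and Maxwell's demon

We now return to the symmetric models of [3], with $x,y\in\{\pm1\}$ and error rate $0<b<\frac12$. Let $\lambda=\ln[(1-b)/b]$, and let $\ell_k$ be the log odds that $x_k=+1$ according to the filter. Then

$$\ell_{k+1}=G(\ell_k)+\lambda y_{k+1}, \tag{13}$$

where $y_{k+1}=+1$ with conditional probability

$$q(\ell_k)=\tfrac12\big[1+(1-2b)\tanh\big(G(\ell_k)/2\big)\big].$$

The function $G$ describes the prediction step. For the HMM with hopping probability $0<a<\frac12$, it is

$$G_a(\ell)=2\,\mathrm{artanh}\big[(1-2a)\tanh(\ell/2)\big].$$

The demon of [3] does act back on the state. It raises the less likely well by a constant energy $E$ for a time $0<\tau<\infty$, choosing $E$ to maximize the expected work in that cycle. This defines another function, $G_\tau$. Both functions are odd and bounded, with a locally Lipschitz derivative satisfying $0<G'<1$. For $G_a$ this is elementary; for $G_\tau$, see Appendix A.

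The discord is $\mathcal D=1-\langle y_0\,\mathrm{sign}\,\ell_0\rangle$. The largest attainable log odds is the fixed point $\ell^*=G(\ell^*)+\lambda$. We define

$$\Delta=G(2\lambda)-\lambda,\qquad\beta=\frac{\ln q(\ell^*)}{\ln G'(\ell^*)} . \tag{14}$$

### 6.2. The onset of discord

**Theorem 3.** *For both the HMM and the demon, $\mathcal D$ is a continuous function of the parameters in the ranges just given. It vanishes for $\Delta\le0$. For $\Delta>0$, we have $\mathcal D\asymp\Delta^\beta$, with constants that are uniform on compact parameter sets.*

*Proof.* The maps (13) contract $[-\ell^*,\ell^*]$, so $\ell$ forgets the distant past exponentially fast. The conditional probability of the next symbol lies in $[b,1-b]$ and has summable dependence on the past. A process with these two properties has a unique stationary law [15]. Uniqueness makes this law weakly continuous in the parameters. Summability also implies that the probability of a word changes by at most a constant factor when the earlier past is changed.

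The maps (13) are injective, so the argument of Theorem 2 applies with points in place of hyperplanes. It shows that if the law of $\ell$ has an atom, then it is a single point mass. That is impossible, because the two symbols send any point to two different points. Ties thus have probability zero, and continuity follows as before.

For the exponent, we count runs, as in Halperin's argument for disordered chains [16]. Suppose that a record ends in exactly $j$ plus signs. Just before that run, $\ell\le\ell^*-2\lambda$. During the run, $\ell$ approaches $\ell^*$ geometrically. Since $\ln G'$ and $\ln q$ are Lipschitz, we get $\ell^*-\ell\asymp G'(\ell^*)^j$, and the event has probability $\asymp q(\ell^*)^j$. Summing over $j$,

$$P(\ell>\ell^*-t)\asymp t^\beta\qquad(0<t\le2\ell^*). \tag{15}$$

Up to mirror symmetry, a discordant estimate occurs when $y_0=-1$ and $G(\ell_{-1})>\lambda$. Because $\ell^*-2\lambda=G(\ell^*)-\lambda$, the mean value theorem gives

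$$\Delta=[1-G'(\tilde\ell)]\,[G(\ell^*)-\lambda]$$

for some intermediate $\tilde\ell$. Discord is therefore impossible if $\Delta\le0$. If $\Delta>0$, the condition on $\ell_{-1}$ reads $\ell_{-1}>\ell^*-t$ with $t\asymp\Delta$, and (15) applies. ∎

For the HMM, everything is explicit. With $t=e^\lambda$,

$$e^{G_a(2\lambda)}-e^\lambda=\frac{(t-1)(t+1)^2}{at^2+1-a}\,\big[b(1-b)-a\big].$$

This recovers the known critical line $b_{\rm c}(1-b_{\rm c})=a$, for $a<\frac14$ [3, 7]. Next, let $\mu_+>\mu_-$ be the eigenvalues of $\mathbf M_{+1}$. Then

$$q(\ell^*)=\mu_+,\quad G'(\ell^*)=\frac{\mu_-}{\mu_+},\quad\mu_++\mu_-=1-a,\quad\mu_+\mu_-=(1-2a)\,b(1-b). \tag{16}$$

On the critical line, the eigenvalues are $1-2a$ and $a$. Since $\beta$ is smooth in $b$, we find, as $b\downarrow b_{\rm c}$,

$$\boxed{\;\mathcal D\asymp(b-b_{\rm c})^{\beta_{\rm c}},\qquad\beta_{\rm c}=\frac{\ln(1-2a)}{\ln[a/(1-2a)]}.\;} \tag{17}$$

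For $a=0.2$, $0.1$ and $0.01$, the exponent is about $0.46$, $0.11$ and $0.0044$. In the last case, moving a million times closer to $b_{\rm c}$ lowers the power law by only 6%. A simulation will naturally show a jump.

For the demon with $\tau=1$, numerical evaluation of (14) gives $b_{\rm c}\approx0.258$, as observed in [3], and an onset exponent near $0.46$. For $\tau=0.1$, where [3] reports first-order transitions, the onset exponent is near $0.02$. The jump at $b=\frac12$ lies outside the hypotheses of Theorems 2 and 3.

### 6.3. Beyond the onset

**Theorem 4.** *Consider the filter for the symmetric HMM, with $\mathbf R=\mathbf I$ and $0<a,b<\frac12$.*

*(i) In the full parameter space of case F, the model is critical if and only if $b(1-b)\ge a$. If the inequality is strict, all nearby models are critical too.*

*(ii) Fix $a<\frac14$ and vary only $b$. Then $V$ is not $C^2$ on any open subinterval of $(b_{\rm c},\frac12)$ on which $\beta<1$. The inequality $\beta<1$ holds just above $b_{\rm c}$, and also for all $b\le0.37$.*

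*Proof of (i).* The two images of $[-\ell^*,\ell^*]$ under (13) are intervals of half-width $G(\ell^*)$ centred on $\pm\lambda$. If $\Delta<0$, they miss 0, and there are no ties. If $\Delta\ge0$, they cover $[-\ell^*,\ell^*]$. Taking successive preimages then shows that every point of this interval, including 0, is the log odds of some record. Now use condition (d) of Theorem 1.

A strict overlap survives small changes of $\mathbf A$ and $\mathbf B$, with $\pm\ell^*$ replaced by the fixed points of the two perturbed maps. Under a small change of $\mathbf R$, the decision threshold stays between these fixed points. ∎

Part (ii) is proved in Appendix B. It covers the example $a=0.2$, $b=0.3$ that [3] uses to illustrate filtering.

The change in the support of $\ell$ from a Cantor set to an interval is familiar from the random-field Ising chain [17]. Theorem 4 shows that it has a consequence for optimal performance: the first transition is the edge of a phase that consists entirely of critical points.

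## 7. Discussion

For positive HMMs with finitely many actions and no feedback, and in the parameter spaces of Theorem 1, the first question of the introduction has a short answer:

> **Optimal performance is smooth exactly where one finite memory remains optimal.**

There is no intermediate regime in which decisions draw on the whole past and the performance nevertheless varies smoothly. In a critical phase, $V$ agrees with no analytic formula on any open set.

This does not conflict with the absence of ordinary phase transitions in one-dimensional Ising models. The counterpart of their free energy is the entropy rate, which is analytic [9]. The singularities come from the maximization in (2), as Lathouwers and Bechhoefer anticipated [4]. Theorem 1 shows that averaging over histories cannot remove them.

The tilt also illustrates the role of causality. An observer who sees both past and future makes the same inferences at every fugacity. A causal observer has not seen the future, and so must weight each state by the factor $h_i$ that it expects the future to contribute. This is why the filter needs extra parameters while the smoother does not.

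Three problems remain open. First, we have not proved the dichotomy for the filter when the payoffs are fixed *and* the observations depend only on the present state. In particular, Theorem 4(ii) does not cover the high-noise region where $\beta\ge1$. Second, we have treated feedback only for the two-state demon, and there only the continuity and onset of the discord. Whether a version of Theorem 1 holds for general partially observable control problems is unknown to us. Third, our proofs use strictly positive probabilities, and models with forbidden transitions may behave differently.

## Appendix A. Calculation of the demon's prediction step

Let $\ell>0$, so that the well to be raised is occupied with probability $p_0=1/(1+e^\ell)$. With $kT=1$ and $\omega=e^{-E}$, the master equation of [3] is $\dot p=-p+\omega(1-p)$. The expected work is

$$W=E\,(p_\tau-p_0)=E\,\frac{1-e^{-(1+\omega)\tau}}{1+\omega}\,\big[\omega(1-p_0)-p_0\big],$$

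which is positive exactly for $0<E<\ell$. On that interval,

$$\frac{\partial\ln W}{\partial E}=\frac1E+\gamma-\frac1{1-e^{E-\ell}},\qquad\gamma(E)=\frac\omega{1+\omega}\left[1-\frac{(1+\omega)\tau}{e^{(1+\omega)\tau}-1}\right].$$

Both factors in $\gamma$ increase with $\omega$, so $\gamma'(E)<0$. Also, $0<\gamma<\frac12$. The derivative of $\ln W$ thus decreases strictly from $+\infty$ to $-\infty$, and the optimal energy is unique. It satisfies

$$\ell=E-\ln\left(1-\frac E{1+\gamma E}\right),\qquad\frac{d\ell}{dE}=1+\frac{1-\gamma'E^2}{(1+\gamma E)(1+\gamma E-E)} . \tag{A.1}$$

The argument of the logarithm equals $e^{E-\ell}>0$. Hence the denominator in the second formula is positive, and $E<2$. That denominator equals $1-(1-2\gamma)E-\gamma(1-\gamma)E^2\le1$. It follows that

$$0<dE/d\ell\le\tfrac12 .$$

The first formula in (A.1) is analytic at $E=0$, so $E(\ell)$ is smooth up to $\ell=0$, with $E(0)=0$.

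During the cycle, the log odds $L=\ln[(1-p)/p]$ obeys

$$\dot L=1+e^{-L}-e^{-E}-e^{L-E},$$

and it stays in $[E,\ell]$. By definition, $G_\tau(\ell)=L(\tau)$. The derivative $\chi=\partial L/\partial\ell$ starts at 1 and satisfies

$$\dot\chi=-\big(e^{-L}+e^{L-E}\big)\chi+\big(e^{-E}+e^{L-E}\big)\frac{dE}{d\ell}.$$

At $\chi=0$, the right-hand side is positive. At $\chi=1$, it is at most $-e^{-L}<0$, because $dE/d\ell\le\frac12$ and $e^{-E}\le e^{L-E}$. Hence $0<G_\tau'<1$.

Since $E<2$, the probability $p_\tau$ is bounded away from zero, and $G_\tau$ is bounded. Finally, $G_\tau$ is smooth on $[0,\infty)$, jointly with $\tau$, and vanishes at 0. Its odd extension therefore has a locally Lipschitz derivative.

## Appendix B. Transitions along the noise axis

We prove Theorem 4(ii). Let $I\subset(b_{\rm c},\frac12)$ be an open interval on which $\beta<1$. Write $\ell_b(\mathbf y)$ for the log odds of a record, and let primes denote derivatives with respect to $b$, except in $G'$. No function $b\mapsto\ell_b(\mathbf y)$ vanishes identically, because it has the sign of $y_0$ for $b<b_{\rm c}$.

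### B.1. A simple crossing

Choose $b_1\in I$ at which no record with finitely many minus signs has $\ell=0$. This excludes only countably many values. By the proof of part (i), some record $\mathbf y$ has $\ell_{b_1}(\mathbf y)=0$. Reversing all its signs if necessary, we can find $b_2\in I$ with $\ell_{b_2}(\mathbf y)<0$.

Replace all sufficiently old symbols of $\mathbf y$ by plus signs. The resulting log odds $\phi(b)$ is still negative at $b_2$. It is positive at $b_1$, by monotonicity and the choice of $b_1$. Thus $\phi$ changes sign at a zero of some finite order $j$.

Now change the plus sign at a distant time $-k$ to a minus sign. This lowers the log odds by an amount $\delta_k(b)$, which is $2\lambda$ times a product of $k$ difference quotients of $G_a$. Each quotient lies in $[c,1-2a]$ and has a bounded derivative in $b$. Therefore $\delta_k\to0$ exponentially, and $|\delta_k'|\le Ck\delta_k$.

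For large $k$, the function $\phi-\delta_k$ has a zero near that of $\phi$. At that zero,

$$|\phi'|\ge c\,\delta_k^{1-1/j}>|\delta_k'| .$$

We have thus found a record $\mathbf y^*$, with finitely many minus signs, whose log odds has a *simple* zero at some $b_0\in I$.

### B.2. The second difference

Let $N=\lceil C\ln(1/\epsilon)\rceil$, with $C$ large. By Lemma 1,

$$V=\tfrac12+\tfrac12\sum_{|w|=N}|f_w(b)|+O(\epsilon^2),\qquad f_w=P(x_0=+1,w)-P(x_0=-1,w),$$

where the words end at time 0. Each hidden path contributes a multiple of $b^i(1-b)^{N-i}$ to these probabilities. Hence $|P'(w)|\le CNP(w)$ and $|f_w''|\le CN^2P(w)$. In particular, $P(w)$ changes by a bounded factor for $|b-b_0|\le\epsilon$.

Taylor's theorem, with the identity $|x+y|+|x-y|-2|x|=2(|y|-|x|)_+$, gives

$$V(b_0+\epsilon)+V(b_0-\epsilon)-2V(b_0)\ge\sum_w\big(\epsilon|f_w'|-|f_w|\big)_+-CN^2\epsilon^2, \tag{B.1}$$

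where the sum is evaluated at $b_0$.

Fix a small $\eta>0$, and let $L$ be the least integer with $G'(\ell^*)^L\le\eta\epsilon$. Our choice of $N$ ensures $L\le N$ for small $\epsilon$. In (B.1), keep only the words whose last $L$ symbols agree with $\mathbf y^*$. They share with $\mathbf y^*$ a run of $L-O(1)$ plus signs. As in the proof of Theorem 3, their total probability is at least $c\,q(\ell^*)^L\ge c(\eta\epsilon)^\beta$, and each has $|f_w|/P(w)\le C\eta\epsilon$.

By Lemma 1, the derivatives $(f_w/P(w))'$ approach $\frac12\ell'_{b_0}(\mathbf y^*)\ne0$ as $\epsilon\to0$. Since $N\epsilon\to0$, it follows that $|f_w'|\ge cP(w)$. Choosing $\eta$ small enough, we obtain

$$V(b_0+\epsilon)+V(b_0-\epsilon)-2V(b_0)\ge c\,\epsilon^{1+\beta}-C\epsilon^2\ln^2\epsilon .$$

Because $\beta<1$, the left-hand side is not $O(\epsilon^2)$, and $V$ is not $C^2$ on $I$.

### B.3. The range of the exponent

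By (16), $\beta<1$ is equivalent to $\mu_+^2>\mu_-$. On the critical line, this reads $(1-2a)^2>a$, which holds for $a<\frac14$.

In general, the condition is $\mu_+>\mu_0$, where $\mu_0>\frac12$ solves $\mu_0^2+\mu_0=1-a$. The characteristic polynomial of $\mathbf M_{+1}$, evaluated at $\mu_0$, equals $(1-2a)b(1-b)-\mu_0^3$. It is enough that this be negative, that is,

$$b(1-b)<\frac{\mu_0^3}{2\mu_0^2+2\mu_0-1}.$$

The right-hand side is smallest at $\mu_0=\sqrt{10}/2-1$, where it exceeds $0.234$. For $b\le0.37$, the left-hand side is at most $0.2331$. ∎

## References

[1] Szilard L 1929 *Z. Phys.* **53** 840

[2] Bauer M, Barato A C and Seifert U 2014 Optimized finite-time information machine *J. Stat. Mech.* P09010 (arXiv:1406.1030)

[3] Bechhoefer J 2015 Hidden Markov models for stochastic thermodynamics *New J. Phys.* **17** 075003 (arXiv:1504.00293)

[4] Lathouwers E and Bechhoefer J 2017 When memory pays: discord in hidden Markov models *Phys. Rev. E* **95** 062144 (arXiv:1704.08719)

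[5] Huang R C 2026 A demon that remembers: an agential approach towards quantum thermodynamics of temporal correlations (arXiv:2604.04462)

[6] Devore J L 1974 A note on the observation of a Markov source through a noisy channel *IEEE Trans. Inf. Theory* **20** 762

[7] Ordentlich E and Weissman T 2006 On the optimality of symbol-by-symbol filtering and denoising *IEEE Trans. Inf. Theory* **52** 19

[8] Allahverdyan A and Galstyan A 2009 On maximum a posteriori estimation of hidden Markov processes *Proc. 25th Conf. on Uncertainty in Artificial Intelligence*

[9] Han G and Marcus B 2006 Analyticity of entropy rate of hidden Markov chains *IEEE Trans. Inf. Theory* **52** 5251

[10] Sondik E J 1978 The optimal control of partially observable Markov processes over the infinite horizon: discounted costs *Oper. Res.* **26** 282

[11] Chetrite R and Touchette H 2015 Nonequilibrium Markov processes conditioned on large deviations *Ann. Henri Poincaré* **16** 2005

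[12] Ransford T 1995 *Potential Theory in the Complex Plane* (Cambridge: Cambridge University Press) section 4.3

[13] Siciak J 1969 Separately analytic functions and envelopes of holomorphy of some lower dimensional subsets of $\mathbb C^n$ *Ann. Polon. Math.* **22** 145

[14] Furstenberg H 1963 Noncommuting random products *Trans. Am. Math. Soc.* **108** 377

[15] Doeblin W and Fortet R 1937 Sur des chaînes à liaisons complètes *Bull. Soc. Math. France* **65** 132

[16] Simon B and Taylor M 1985 Harmonic analysis on SL(2,R) and smoothness of the density of states in the one-dimensional Anderson model *Commun. Math. Phys.* **101** 1

[17] Bruinsma R and Aeppli G 1983 One-dimensional Ising model in a random field *Phys. Rev. Lett.* **50** 1494
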